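# Minimax structure learning of truncated Poisson graphical models: the cost of the truncation point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover the graph of a Poisson graphical model on $p$ variables truncated at $R$. If the maximum degree is $d\ge2$ and the non-zero interactions have absolute value in $[c,M]$, the minimax sample size at error probability $\delta$ is of order
$$\Big(\frac{e^{2dMR}}{R^{2}}+\frac{e^{2(d-1)MR}}{c^{2}}\Big)\log\frac p\delta ,$$
with constants independent of $R,c,p,\delta$. For graphs of arbitrary degree we find a sharp threshold, close to $2\log R/R$, on the total positive interaction at a node. Below it, the minimax sample size is of order $c^{-2}\log(p/\delta)$ uniformly in $R$. Above it, we determine the additional factor, which is at least of order $R^2$ and can be exponential in $R$. A polynomial-time algorithm attains all these rates without faithfulness, eigenvalue or incoherence conditions.

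**Keywords:** Graphical models, Count data, Structure learning, Minimax sample size, Phase transition.

## 1 Introduction

Poisson node-conditional distributions define a joint law only if no interaction is positive (Besag, 1974). Truncating the counts at a point $R$ removes this restriction (Yang et al., 2013). Since $R$ must be large enough to cover the observed counts, its effect on the difficulty of structure learning matters.

Nguyen and Chiogna (2018) study this model through PC-LPGM, which combines Wald tests with the PC algorithm. Their main theorem asserts consistency for fixed $R$ when the sample size $n$ is at least of order $d^3\log p$, and their discussion of growing $R$ involves a factor $R^8$. It assumes faithfulness, a lower bound on the non-zero coefficients of all partial regressions, and eigenvalue bounds. The number of tests is bounded by $O(p^{d+2})$. Yang et al. (2015) analyse penalized regressions under eigenvalue and incoherence conditions.

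Such conditions are avoided by the methods for general finite alphabets of Hamilton et al. (2017), Klivans and Meka (2017), Wu et al. (2019) and Vuffray et al. (2020). For instance, Wu et al. need $O(\lambda^2k^4e^{14\lambda}\eta^{-4}\log(pk/\delta))$ observations, for alphabet size $k$, width $\lambda$ and minimum edge weight $\eta$. The bound of Vuffray et al. is also exponential in the width and quartic in the inverse edge weight. For truncated Poisson models the width can be of order $dMR^2$, and it is of order $R\log R$ even without interactions. To our knowledge these are the best guarantees free of additional conditions, and no matching lower bound in $R$ is available.

In this paper we find the minimax sample size up to constants. For bounded degree it is the expression in the abstract. The exponent thus drops from order $R^2$ to exactly $2dMR$, the factor $c^{-4}$ becomes $c^{-2}$, and the polynomial factor in $R$ is identified.

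For arbitrary degree, let $a$ and $b$ bound the total positive and the total negative interaction at a node. With zero intercepts, put $a_*=2\log(R!)/R^2$. For small enough $c$ and large enough $p$, the minimax sample size is of order
$$\frac{\log(p/\delta)}{c^2}\times\begin{cases}1,& a\le a_*-K\log R/R^2,\\ e^{2bR}+R^{-2}e^{2aR},& a\ge a_*+K\log R/R^2,\end{cases}$$
where $K$ is a constant. Yang et al. (2013) observed that, as $R$ grows, positive interactions must shrink or the mass moves towards $R$. Our result locates this transition within a relative error $O(1/R)$ and gives its statistical cost.

Section 2 reviews the model and Section 3 describes the algorithm. Section 4 gives its statistical guarantees, and Section 5 the matching lower bounds. Section 6 concludes. Intermediate results are proved in the appendices.

## 2 A short review of truncated Poisson graphical models

Let $V=\{1,\dots,p\}$ and let $R\ge1$ be an integer. The vector $X$ takes values in $\{0,\dots,R\}^p$ and has law
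$$P(x)\propto\exp\Big\{\sum_s\theta_sx_s+\sum_{s<t}\theta_{st}x_sx_t-\sum_s\log x_s!\Big\},\qquad\theta_{st}=\theta_{ts}.$$
Its graph $G$ has an edge $(s,t)$ whenever $\theta_{st}\ne0$. We observe independent copies $X^{(1)},\dots,X^{(n)}$. Put
$$\eta_s(x)=\theta_s+\sum_{u\ne s}\theta_{su}x_u,\qquad \omega_s(x)=\eta_s(x)-\log\min(x_s+1,R).\tag{1}$$
Let $e_s$ be the $s$th unit vector. Whenever all the points involved lie in the sample space,
$$\frac{P(z+e_s)}{P(z)}=e^{\omega_s(z)},\qquad \frac{P(z)\,P(z+e_s+e_t)}{P(z+e_s)\,P(z+e_t)}=e^{\theta_{st}}.\tag{2}$$

Given a pair $(s,t)$, a *square* is a point $z$ with $z_s,z_t<R$, together with its four *corners*
$$z^k=z+k_1e_s+k_2e_t,\qquad k\in\{0,1\}^2.$$
Every point is a corner of at least one and at most four squares. By (2), all squares have odds ratio $e^{\theta_{st}}$. A test may therefore use whichever squares the data visit.

## 3 The local odds ratio algorithm

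The algorithm, which we call LOR, tests each pair by weighting observed corners with the inverse of their predicted relative probability. The predictions are learned sequentially.

Several ingredients come from earlier work. Multiplicative weights were applied to node regressions by Klivans and Meka (2017). Inverse weighting underlies interaction screening (Vuffray et al., 2016), and comparison of neighbouring configurations underlies ratio matching (Hyvärinen, 2007). The bias of our statistic is a product of two errors, as in doubly robust estimation of odds ratios (Chen, 2007; Tchetgen Tchetgen et al., 2010). Large summands are damped by the function of Catoni (2012),
$$\phi(v)=\operatorname{sign}(v)\log(1+|v|+v^2/2),\qquad e^{\pm\phi(v)}\le1\pm v+v^2/2.\tag{3}$$

The inputs are numbers $L\ge1$ and $0\le w\le L$, a level $T\ge1$, a threshold $\tau$, and $\delta$. Put
$$H=e^T,\qquad \ell=\log(4p^3/\delta),\qquad \gamma=\sqrt{\ell/(nH)},\qquad \sigma(v)=1/(1+e^{-v}).$$
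On $\mathbb R^2$ we use the norm
$$\|(\alpha,\alpha')\|=\max\{|\alpha|+|\alpha'|,\ \tfrac32|\alpha|,\ \tfrac32|\alpha'|\}.$$

Let $\mathcal F_s$ be the list of the $4(p-1)$ functions $x\mapsto\pm L\pm wx_u$, $u\neq s$. A *predictor* $\hat\eta_s$ is a convex combination of these functions. It does not depend on $x_s$, and it changes by at most $L$ when another coordinate changes by one. Define $\hat\omega_s$ by using $\hat\eta_s$ in (1).

Fix a pair $(s,t)$ and predictors $\hat\eta_s,\hat\eta_t$. For each square $z$ define the following quantities, whose dependence on $z$ is left implicit:
$$\alpha_s=\hat\omega_s(z),\qquad\alpha_t=\hat\omega_t(z),\qquad r=(\mathbf 1\{\alpha_s\ge0\},\mathbf 1\{\alpha_t\ge0\}),$$
$$I=\mathbf 1\{\|(\alpha_s,\alpha_t)\|\le T+8L\},$$
$$g_s(i)=e^{(r_1-i)\hat\omega_s(z+r_2e_t)},\qquad g_t(j)=e^{(r_2-j)\hat\omega_t(z+r_1e_s)},\qquad g_k=g_s(k_1)g_t(k_2),$$
$$W_s(j)=I\,e^{|\alpha_s|}g_t(j),\qquad W_s'=H^{1/6}\min(e^{|\alpha_s|},H^{2/3}).$$
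Here $z^r$ is a reference corner, and $g_k$ is the predicted value of $P(z^r)/P(z^k)$ under independence within the square. A square with $I=1$ is *retained*.

The test score and the residual of a point $x$ are
$$Y(x)=\sum_{(z,k):\,z^k=x}I\,(-1)^{k_1+k_2}g_k,$$
$$\xi_s(x)=\sum_{(z,k):\,z^k=x}\big(W_s(k_2)+W_s'\big)\big\{\sigma(\hat\omega_s(z+k_2e_t))-k_1\big\}.$$
The residual $\xi_t$ is defined symmetrically. The weight $W_s$ will control large prediction errors, and $W_s'$ moderate ones.

**Algorithm 1 (LOR at level $T$).** For each pair $s<t$:

1. Set $Z_{st}=0$, and put uniform weights on $\mathcal F_s$ and on $\mathcal F_t$.
2. For $i=1,\dots,n$, with $x=X^{(i)}$:
   - let $\hat\eta_s,\hat\eta_t$ be the current weighted averages of the two lists;
   - add $\phi(\gamma Y(x))$ to $Z_{st}$;
   - multiply the weight of each $f\in\mathcal F_s$ by $\exp\{-\phi(\gamma\,\xi_s(x)f(x)/T)\}$, and do likewise for $t$.
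3. Declare $(s,t)$ an edge if $|Z_{st}|>\tau\ell$.

The algorithm takes $O(np^3)$ arithmetic operations and evaluations of elementary functions.

## 4 Statistical guarantees

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations holding up to positive constant factors, and $C$ for a constant whose value may change. In Lemma 4.4, Proposition 4.5 and their proofs, constants depend only on $L$. Elsewhere, unless stated otherwise, they depend only on the bounds $h$ and $M$ below and, for the class $\mathcal D$, on $d$. The same holds for $R_0$, which denotes a sufficiently large constant. **No constant depends on $R,p,c,\delta,a$ or $b$.**

### 4.1 Assumptions

Throughout, $0<\delta\le1/4$, $0<c\le M$, and $|\theta_s|\le h$ for all $s$. We consider two alternative assumptions.

**Assumption 4.1 (class $\mathcal D$).** The maximum degree is at most $d$, where $d\ge2$, and $c\le|\theta_{st}|\le M$ on every edge.

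**Assumption 4.2 (class $\mathcal W$).** On every edge $|\theta_{st}|\ge c$. For every $s$, the positive and negative parts of the interactions satisfy $\sum_t\theta_{st}^+\le a$ and $\sum_t\theta_{st}^-\le b$, where $a,b\in[0,M]$.

With $h=0$, the class $\mathcal D$ contains all the models in the main theorem of Nguyen and Chiogna (2018). For the class $\mathcal W$ define
$$\mu=1+\sum_{x\ge1}\frac{x^2e^{(h+2)x}}{x!},\qquad K=4\mu+48,$$
$$a_*=\frac{2(\log R!-hR)}{R^2},\qquad a_\pm=a_*\pm\frac{K\log R}{R^2}.$$
The bounds $0\le\log R!-(R\log R-R)\le1+\log R$ give, for $R\ge R_0$,
$$\tfrac32\log R\le a_-R\le a_*R\le2\log R,\qquad e^{a_*R}\asymp R^2.\tag{4}$$

### 4.2 Guarantees for the local tests

The level needed to detect an edge depends on typical configurations. Gaitonde and Mossel (2024) take a related point of view for Ising models. The results of this subsection are proved in Appendix A.

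**Definition 4.3.** The pair $(s,t)$ is *$T$-visible* if $\|(\omega_s(X),\omega_t(X))\|\le T$ with probability at least $1/2$.

**Lemma 4.4.** Suppose that $|\theta_u|\le L$ and $\sum_v|\theta_{uv}|\le w$ for every $u$. Fix a pair $(s,t)$ and two predictors. Put $\Delta_s=\hat\eta_s-\eta_s$, $\Delta_t=\hat\eta_t-\eta_t$ and
$$D=T^{-1}\,\mathbb E[\xi_s(X)\Delta_s(X)+\xi_t(X)\Delta_t(X)].$$
Then $D\ge0$, and the following hold for some $\kappa=\kappa(L)>0$.

1. $|\xi_s|,|\xi_t|\lesssim H$, and $\mathbb EY^2,\ \mathbb E\xi_s^2,\ \mathbb E\xi_t^2\lesssim H(1+D)$.
2. If $\theta_{st}=0$, then $|\mathbb EY|\lesssim D$.
3. If $(s,t)$ is a $T$-visible edge, then $\operatorname{sign}(\theta_{st})\,\mathbb EY\ge\kappa|\theta_{st}|-CD$.

The factor $T^{-1}$ in $D$ offsets the size of the regressors. Without it, the rates below would lose a power of $R$.

**Proposition 4.5.** In addition to the hypothesis of Lemma 4.4, suppose that
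$$wR\le LT,\qquad\text{or}\qquad T\le L\ \text{ and }\ \max_u\mathbb EX_u^2\le L.\tag{5}$$
There are $\tau$ and $C$, depending only on $L$, with the following property. If $n\ge Ce^T\ell$, then with probability at least $1-\delta$ Algorithm 1 declares no false edge, and it declares every $T$-visible edge for which $n\theta_{st}^2\ge Ce^T\ell$.

We always use this $\tau$. The next two results serve to check visibility.

**Lemma 4.6.** For each $s$, with probability at least $3/4$ one of the following holds:

- $|\omega_s(X)|\le3$;
- $X_s=R$ and $\omega_s(X)=\eta_s(X)-\log R>0$;
- $X_s=0$ and $\omega_s(X)=\eta_s(X)<0$.

**Proposition 4.7.** Under Assumption 4.2, if $R\ge R_0$ and $a\le a_-$, then $\mathbb EX_s^2\le\mu$ for every $s$.

### 4.3 Recovery of the graph

We begin with models whose second moments are bounded.

**Corollary 4.8.** Suppose that $\sum_t|\theta_{st}|\le w$ and $\mathbb EX_s^2\le\bar\mu$ for every $s$, and that $|\theta_{st}|\ge c$ on edges, where $c\le w$. Then LOR, suitably tuned, returns $G$ with probability at least $1-\delta$ whenever
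$$n\ge C(h,w,\bar\mu)\,c^{-2}\log(p/\delta).$$

*Proof.* We have $\mathbb E|\omega_s|\le h+(w+1)\sqrt{\bar\mu}$. By Markov's inequality, every pair is $T$-visible for $T=1+6\{h+(w+1)\sqrt{\bar\mu}\}$. Apply Proposition 4.5 with $L=\max(T,\bar\mu)$. ∎

We can now state the main results.

**Theorem 4.9.** Under Assumption 4.1, there are three levels, depending only on $d,M,h,R$, such that the union of the three outputs of LOR equals $G$ with probability at least $1-\delta$ whenever
$$n\ge C\Big(\frac{e^{2dMR}}{R^2}+\frac{e^{2(d-1)MR}}{c^2}\Big)\log\frac p\delta.\tag{6}$$

*Proof.* Take $w=dM$ and $L=\max(1,h,dM)$. Use error probability $\delta/3$ at each of the levels
$$T_1=2(d-1)MR+C_0,\quad T_2=(2d-1)MR+C_0,\quad T_3=2dMR-2\log R+C_0.$$
For a large constant $C_0$, each level is at least $\max(1,wR)$, so (5) holds.

Fix an edge $(s,t)$. With probability at least $1/2$, the conclusion of Lemma 4.6 holds at both ends. On this event,
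$$|\omega_s|,\ |\omega_t|\le(d-1)MR+|\theta_{st}|R+h+3.$$
Hence the edge is $T_1$-visible if $|\theta_{st}|\le1/R$, and $T_2$-visible if $|\theta_{st}|\le M/2$.

Every edge is also $T_3$-visible. On the same event, if $X_s,X_t>0$, then
$$|\omega_s|,\ |\omega_t|\le\max(3,\ dMR+h-\log R)\le T_3/2.$$
If instead $X_t=0$, say, then $|\omega_s|\le(d-1)MR+h+3$ and $|\omega_t|\le dMR+h+3$. Since $d\ge2$, this gives
$$\|(\omega_s,\omega_t)\|\le(2d-1)MR+2h+6\le T_3.$$

Now apply Proposition 4.5. The first run finds the edges with $|\theta_{st}|\le1/R$, the second those with $1/R<|\theta_{st}|\le M/2$, and the third those with $|\theta_{st}|>M/2$. No run declares a false edge. The required sample sizes are of order
$$c^{-2}e^{T_1}\ell,\qquad R^2e^{T_2}\ell,\qquad e^{T_3}\ell.$$
As $R^2e^{T_2}\lesssim e^{T_3}$, condition (6) covers all three. ∎

**Theorem 4.10.** Under Assumption 4.2, LOR, suitably tuned, returns $G$ with probability at least $1-\delta$ whenever
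$$n\ge\frac C{c^2}\Big(e^{2bR}+\frac{e^{2aR}}{R^2}\Big)\log\frac p\delta.\tag{7}$$
If $a\le a_-$, it is enough that
$$n\ge Cc^{-2}\log(p/\delta).\tag{8}$$

*Proof.* If $R<R_0$ or $a\le a_-$, the second moments are at most $\max(R_0^2,\mu)$ by Proposition 4.7. Corollary 4.8 with $w=2M$ then gives (8), and hence (7).

Otherwise $aR\ge\frac32\log R$ by (4), so $aR\le3(aR-\log R)$. Take
$$T=2\max(bR,\ aR-\log R)+2h+6,\qquad w=a+b,\qquad L=\max(2,2M,h).$$
Then $wR\le2T$, so (5) holds. Since $-h-bR\le\eta_s\le h+aR$, Lemma 4.6 shows that every pair is $T$-visible. Proposition 4.5 gives (7). ∎

**Remark 4.11.** Nguyen and Chiogna (2018) assume that the node-conditional Fisher information has eigenvalues at least $\lambda_{\min}$. They also assume that the uncentred second-moment matrix of $X_{V\setminus\{s\}}$ has eigenvalues at most $\lambda_{\max}$.

The second condition alone gives $\mathbb EX_t^2\le\lambda_{\max}$. For fixed $d,M,\lambda_{\max}$, Corollary 4.8 therefore removes all dependence on $R$ from their theorem, together with faithfulness and the first condition.

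The two conditions together also restrict the dimension. The diagonal of the Fisher information gives $\lambda_{\min}\le(R^3/4)\,\mathbb EX_t$, while $\sum_{t\ne s}(\mathbb EX_t)^2\le\lambda_{\max}$. Thus $p\le1+\lambda_{\max}R^6/(16\lambda_{\min}^2)$. Our theorems impose no upper bound on $p$.

## 5 On optimality of LOR

Let $n^*(\mathcal C)$ be the least $n$ for which some estimator, of any computational cost, returns $G$ with probability at least $1-\delta$ under every model of a class $\mathcal C$. As in Santhanam and Wainwright (2012), lower bounds come from many graphs with nearly equal laws. We use the following standard reduction.

**Lemma 5.1.** Let $Q_\lambda\propto e^{\lambda\vartheta S}Q_0$, $0\le\lambda\le1$, be models on $p_0$ nodes, where $S$ is a statistic and $\vartheta$ a number. Suppose that $Q_0$ and $Q_1$ have different graphs and that $p\ge p_0^2$. Suppose also that $\mathcal C$ contains all models on $p$ nodes made of independent copies of $Q_0$, copies of $Q_1$ and isolated nodes with intercept $h$. Then
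$$n^*(\mathcal C)\ge\frac{\log(p/\delta)}{8\vartheta^2\max_\lambda\mathbb E_\lambda S^2}.$$

*Proof.* Bounding the divergence by its symmetrized version gives
$$\mathrm{KL}(Q_1\|Q_0)\le\vartheta(\mathbb E_1S-\mathbb E_0S)=\vartheta^2\int_0^1\mathrm{Var}_\lambda(S)\,d\lambda.$$
Form $N=\lfloor p/p_0\rfloor\ge\sqrt p/2$ blocks. In model $0$ all blocks have law $Q_0$. In model $j$, block $j$ alone has law $Q_1$.

Take an estimator with error at most $\delta$. For some $j\ge1$, it outputs the graph of model $j$ with probability at most $\delta/N$ under model $0$. Under model $j$ it does so with probability at least $3/4$. The data-processing inequality yields
$$n\,\mathrm{KL}(Q_1\|Q_0)\ge\tfrac34\log(N/\delta)-\log2\ge\tfrac14\log(N/\delta)\ge\tfrac18\log(p/\delta).\qquad∎$$

**Theorem 5.2.** The following hold for every $R\ge1$.

1. If $p\ge16d^2$, then
$$n^*(\mathcal D)\asymp\big(R^{-2}e^{2dMR}+c^{-2}e^{2(d-1)MR}\big)\log(p/\delta).$$
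2. If $a\le a_-$, $c\le\max(a,b)$ and $p\ge4$, then
$$n^*(\mathcal W)\asymp c^{-2}\log(p/\delta).$$
3. If $a\ge a_+$, $c\le a/4$, either $b=0$ or $b\ge c$, and $p\ge(6+4b/a)^2$, then
$$n^*(\mathcal W)\asymp c^{-2}\big(e^{2bR}+R^{-2}e^{2aR}\big)\log(p/\delta).$$

If $0<b<c$, no negative edge is allowed, so the class is the same as for $b=0$.

*Proof.* The upper bounds are Theorems 4.9 and 4.10. For the lower bounds we apply Lemma 5.1 to three kinds of block. All intercepts equal $h$.

*A single edge.* Take two isolated nodes, $S=x_1x_2$ and $\vartheta=\pm c$, with a sign allowed by the class. If $R<R_0$, then $S^2\le R_0^4$, which proves all three lower bounds. From now on let $R\ge R_0$.

In case 2, $Q_\lambda(x)\le\psi(x_1)\psi(x_2)$, with $\psi$ as in Lemma B.1. That lemma gives $\mathbb E_\lambda S^2\le\mu^2$, and case 2 follows.

*Counts near $R$.* Consider a block with non-negative interactions that sum to exactly $a\ge a_+$ at every node. Write $y_s=R-x_s$ and compare $x$ with $(R,\dots,R)$. Since $\sum_{s<t}\theta_{st}y_sy_t\le\frac a2\sum_sy_s^2$, its law $Q$ satisfies
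$$Q(x)\le\prod_s\chi(y_s),\qquad\chi(y)=\frac{R!}{(R-y)!}\exp\{-(h+aR)y+ay^2/2\}.\tag{9}$$
Here $\chi(0)=1$. With $\zeta=a-a_*$ and $\nu=Re^{-aR}$, Lemma B.2 gives
$$\sum_{y=1}^Ry^2e^{ay+\zeta y^2/8}\chi(y)\lesssim\nu\lesssim1/R.\tag{10}$$

Take
$$S=x_1x_3+x_2x_4-x_1x_2-x_3x_4=(y_1-y_4)(y_3-y_2).$$
Tilting by $S$ preserves the total interaction at every node.

- For $\mathcal W$, let $Q_0$ consist of the edges $(1,2)$ and $(3,4)$, of weight $a$, and take $\vartheta=c$.
- For $\mathcal D$, let $Q_0$ consist of two cliques on $d+1$ nodes with weights $M$, one containing $1,2$ and the other $3,4$. Take $\vartheta=M$ and $a=dM$. We have $M\ge a_+$ for $R\ge R_0$, and the graph of $Q_1$ is again $d$-regular.

In both cases (9) applies to every $Q_\lambda$, so $\mathbb E_\lambda S^2\lesssim\nu^2$ by (10). This proves the terms containing $R^{-2}$ in cases 1 and 3. These terms dominate, up to constants, if $c>M/4$ in case 1 or $b=0$ in case 3. We now exclude those situations.

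*Counts near zero.* For $\mathcal D$, now put $a=M$ and $b=(d-1)M$. In both classes let $k=\lceil b/a\rceil$ and $\beta=b/k$. Then $c\le\beta\le a$, $c\le a/4$ and $k\lesssim R$.

Take two nodes $u,v$ and $2k$ further disjoint pairs, each pair joined by an edge of weight $a$. Join $u$ with weight $-\beta$ to one node in each of $k$ pairs. Join $v$ in the same way to the other $k$ pairs. This defines $Q_0$ on $4k+2$ nodes. Take $S=x_ux_v$ and $\vartheta=c$. Both $Q_0$ and $Q_1$ satisfy the constraints of the class.

Under $Q_0$, the variables $X_u$ and $X_v$ are independent with the same law. Since $S\ge0$,
$$\mathbb E_\lambda S^2\le\mathbb E_0[S^2e^{cS}]\le\big(\mathbb E_0[X_u^2e^{cX_u^2/2}]\big)^2.\tag{11}$$
Let $R-y$ be the count at one node of an isolated pair, and put $F(x)=\mathbb Ee^{-\beta x(R-y)}$. Summing out the pairs gives
$$Q_0(X_u=x)\le e^{hx}F(x)^k/x!.$$
By (9) and (10), $\mathbb Ee^{ay+\zeta y^2/8}\le(1+C\nu)^2$. In particular, $F(x)\le F(1)\le e^{-\beta R}(1+C\nu)^2$ for $x\ge1$.

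Put $c'=\min(c,\zeta/4)$. For $1\le x\le R$, the inequalities $\beta\ge c'$ and $R-y\ge\max(0,x-y)$ give
$$\begin{aligned}\tfrac{c'}2x^2-\beta x(R-y)&\le-\beta(R-y)+\tfrac{c'}2x^2-c'(x-1)(x-y)\\&\le-\beta R+\beta y+\tfrac{c'}2y^2+c'x.\end{aligned}$$
Apply this to one factor $F(x)$, and the previous bound to the other $k-1$ factors. Since $k\nu\lesssim1$,
$$e^{c'x^2/2}F(x)^k\le e^{c'x-bR}(1+C\nu)^{2k}\lesssim e^{Mx-bR}.$$
Finally, $c-c'\le a_*/4\le\log R/(2R)$. Hence $(c-c')x^2/2\le\frac x4\log x$ for $3\le x\le R$, and this quantity is bounded for $x\le 2$. Therefore
$$\mathbb E_0[X_u^2e^{cX_u^2/2}]\lesssim e^{-bR}\sum_{x\ge1}\frac{x^2e^{(h+M)x}x^{x/4}}{x!}\lesssim e^{-bR}.$$
By (11) and Lemma 5.1, $n^*\gtrsim c^{-2}e^{2bR}\log(p/\delta)$. This is the remaining term in cases 1 and 3. ∎

**Remark 5.3.** Assuming faithfulness does not remove the exponential cost. The models giving the term $R^{-2}e^{2dMR}$ have non-negative interactions, so they are multivariate totally positive of order two. Every strictly positive law with this property is faithful to its graph (Fallat et al., 2017).

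## 6 Conclusions

For bounded degree, Theorems 4.9 and 5.2 give the minimax sample size jointly in $R,c,p$ and $\delta$, and show that it is attained in polynomial time. A guarantee polynomial in $R$ on this class must therefore exclude some models, or carry an exponential factor in constants such as $\lambda_{\min}^{-1}$.

For arbitrary degree, the truncation point has no cost when $a\le a_-$. Raising $a$ to $a_+$ is a relative change of order $1/R$. Under the conditions of Theorem 5.2, it multiplies the minimax sample size by a factor of order $R^2+e^{2bR}$.

Two questions are left open. We have not determined the rate for $a_-<a<a_+$, although the upper bound (7) holds there. We have also not optimized the constants, which in our proof grow exponentially with $dM$. The results are thus sharp in $R,c,p,\delta$, but not in the degree at fixed $R$.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.4

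**Notation.** For a square $z$ write
$$P_k=P(z^k),\qquad m=\sum_kP_k,\qquad\rho_k=P_kg_k,\qquad\rho^*=\max_k\rho_k.$$
Note that $\sum_zm\le4$.

The square has two *$s$-sides* $\{z^{(0,j)},z^{(1,j)}\}$, $j=0,1$. Let $m_j$ be the mass of side $j$, and let $\Delta_{s,j}$ be the value of $\Delta_s$ on it. Put
$$q_j=P_{(1,j)}/m_j=\sigma(\omega_s(z+je_t)),\qquad\hat q_j=\sigma(\hat\omega_s(z+je_t)),$$
and write $v_j=q_j(1-q_j)$ and $\hat v_j=\hat q_j(1-\hat q_j)$. Define
$$J_s=\sum_j\big(W_s(j)+W_s'\big)\,m_j\,(\hat q_j-q_j)\,\Delta_{s,j}.$$
Define $J_t$ symmetrically and put $J=J_s+J_t$. Every summand is non-negative, because $\sigma$ is increasing. By the definition of the residuals, $\sum_zJ=TD$. Thus $D\ge0$.

A unit step in $x_t$ changes each of $\eta_s$ and $\hat\eta_s$ by at most $L$. Therefore
$$|\Delta_{s,0}-\Delta_{s,1}|\le2L,\qquad\hat v_j\asymp e^{-|\alpha_s|},\qquad g_s(r_1)=1,\qquad g_s(1-r_1)\asymp e^{|\alpha_s|}.$$
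For the same reason, $e^{|\alpha_s|}|\hat q_j-i|\asymp g_s(i)$ for $i=0,1$. On retained squares it follows that
$$1\lesssim g_k\lesssim H,\qquad W_s(j)\,|\hat q_j-i|\asymp g_{(i,j)},\qquad W_s'\,\hat v_j\asymp H^{1/6}.\tag{12}$$

We use two facts about the logistic function. Dropping subscripts,
$$e^{-|\Delta|}\hat v|\Delta|\le|\hat q-q|\le e^{|\Delta|}\hat v|\Delta|,\tag{13}$$
$$|\hat q-q|=(1-e^{-|\Delta|})\max\{\hat q(1-q),\,q(1-\hat q)\}\ge(1-e^{-|\Delta|})\max(v,\hat v).\tag{14}$$
The first follows from $|(\log\sigma')'|\le1$. For the second, the two terms in the first maximum have difference $\hat q-q$ and ratio $e^\Delta$.

Finally put
$$A=e^{(2r_1-1)\Delta_s(z^r)},\qquad B=e^{(2r_2-1)\Delta_t(z^r)},\qquad\varsigma=(-1)^{r_1+r_2},$$
$$\Delta^*=\max\{|\Delta_s(z^r)|,\ |\Delta_t(z^r)|\}.$$
By (2), the values of $\rho_k$ at the reference corner, at its two neighbours and at the opposite corner are
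$$P_r,\qquad P_rA,\qquad P_rB,\qquad P_rAB\,e^{\varsigma\theta_{st}}.\tag{15}$$

**Step 1: a local inequality.** We claim that every retained square satisfies
$$\rho^*\min\{(\Delta^*)^2,1\}\lesssim J/T.\tag{16}$$
By symmetry, assume that $\Delta^*=|\Delta_s(z^r)|$.

Suppose first that $\Delta^*\le T/36+2L+1$. The side $j=r_2$ has mass at least $P_r$, and (15) gives $P_r\gtrsim e^{-2\Delta^*}\rho^*$. Keep only the weight $W_s'$ on this side. By (12) and (13),
$$J\gtrsim H^{1/6}e^{-3\Delta^*}\rho^*(\Delta^*)^2\gtrsim H^{1/12}\rho^*(\Delta^*)^2\gtrsim T\rho^*(\Delta^*)^2.$$

Otherwise $|\Delta_{s,j}|\ge T/36+1$ on both sides. By (14),
$$m_j|\hat q_j-q_j|\gtrsim\max_iP_{(i,j)}|\hat q_j-i|.$$
Keep only the weights $W_s(j)$. By (12), $J\gtrsim T\rho^*$. This proves (16).

If $\Delta^*\le1$, then $\rho^*\lesssim m$ by (15). Together with (16), this gives
$$\sum_zI\rho^*\lesssim1+D.\tag{17}$$

**Step 2: second moments.** The bound $|\xi_s|\lesssim H$ follows from (12) and $W_s'\le H^{5/6}$. The sum defining $Y$ has at most four terms, so (12) and (17) give
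$$\mathbb EY^2\le4\sum_zI\sum_kP_kg_k^2\lesssim H\sum_zI\rho^*\lesssim H(1+D).$$
By (12), the same bound holds for the part of $\xi_s$ carrying $W_s$. The part carrying $W_s'$ has second moment at most
$$4\sum_z\sum_j(W_s')^2m_j\{q_j(1-\hat q_j)^2+(1-q_j)\hat q_j^2\}.$$
The expression in braces equals $\hat v_j+(q_j-\hat q_j)(1-2\hat q_j)$. It is at most $4\hat v_j+(\hat q_j-q_j)\Delta_{s,j}$: use (13) if $|\Delta_{s,j}|\le1$, the other case being immediate.

On every square, $(W_s')^2\hat v_j\lesssim H$ and $W_s'\le H^{5/6}\lesssim H/T$. The last display is therefore at most
$$CH\sum_z(m+J/T)\lesssim H(1+D).$$
The argument for $\xi_t$ is the same. This proves part 1.

**Step 3: the mean.** By (15),
$$\mathbb EY=\sum_zI\,\varsigma P_r(A-1)(B-1)+\sum_zI\,\varsigma(e^{\varsigma\theta_{st}}-1)P_rAB.\tag{18}$$
If $\Delta^*\le1$, then $P_r|A-1||B-1|\lesssim\rho^*(\Delta^*)^2$. In all cases it is at most $P_r(1+A)(1+B)\lesssim\rho^*$. By (16), the first sum in (18) has absolute value at most $CD$. This proves part 2.

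If $\theta_{st}\neq0$, then $\varsigma(e^{\varsigma\theta_{st}}-1)$ has the sign of $\theta_{st}$. Its absolute value is at least $1-e^{-|\theta_{st}|}\gtrsim|\theta_{st}|$. Part 3 thus follows once we show that visibility implies
$$1\lesssim\sum_zIP_rAB+D.\tag{19}$$

**Step 4: proof of (19).** Call a square *good* if $\|(\omega_s(z),\omega_t(z))\|\le T+2L$. A point $x$ is a corner of the square obtained by replacing $x_s,x_t$ with $\min(x_s,R-1),\min(x_t,R-1)$. This replacement changes each of $\omega_s,\omega_t$ by at most $L$. Visibility therefore implies that the masses $m$ of the good squares sum to at least $1/2$.

Consider a good square. Suppose first that the errors $\Delta_s$ on both $s$-sides and $\Delta_t$ on both $t$-sides have absolute value at most $2L+1$. Then $\|(\alpha_s,\alpha_t)\|\le T+6L+2$, so the square is retained. By (12) and (15),
$$m\lesssim\sum_k\rho_k\lesssim P_rAB.$$

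Otherwise, by symmetry, we may assume $|\Delta_{s,j}|>1$ for both $j$. Goodness gives $v_j\gtrsim H^{-2/3}$. By (14),
$$W_s'|\hat q_j-q_j|\gtrsim H^{1/6}\min(e^{|\alpha_s|},H^{2/3})\max(e^{-|\alpha_s|},H^{-2/3})=H^{1/6}.$$
Hence $J\gtrsim H^{1/6}m\gtrsim Tm$.

In both cases $m\lesssim IP_rAB+J/T$. Summing over the good squares proves (19). ∎

### A.2 Proof of Proposition 4.5

Fix a pair. Let $\mathbb E_i$ denote expectation given the first $i-1$ observations. A subscript $i$ on $\xi_s,\Delta_s,Y,D$ refers to the predictors of round $i$, which depend only on those observations. Put
$$\bar D=\frac1n\sum_iD_i,\qquad\varepsilon=\sqrt{H\ell/n}.$$
Then $\gamma^2H=\ell/n$ and $\gamma n=\ell/\varepsilon$.

For any adapted sequence $U_i$, (3) shows that the partial products of $\exp\{\phi(U_i)-\mathbb E_iU_i-\frac12\mathbb E_iU_i^2\}$ form a supermartingale. By Markov's inequality, except with probability $e^{-\ell}$,
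$$\sum_i\phi(U_i)\le\sum_i\big(\mathbb E_iU_i+\tfrac12\mathbb E_iU_i^2\big)+\ell.\tag{20}$$

**The predictors.** For $f\in\mathcal F_s$ let
$$U_{i,f}=\gamma\,\xi_{s,i}(X^{(i)})f(X^{(i)})/T,\qquad \Sigma_i=\max_f\mathbb E_iU_{i,f}^2.$$
Under the first alternative in (5), $|f|\le2LT$. Under the second, $|\xi_{s,i}|\lesssim1$ and $\mathbb Ef^2\lesssim1$. In either case, Lemma 4.4 gives
$$\Sigma_i\lesssim(\ell/n)(1+D_i).$$

Start from total weight one. Let $\pi_i$ be the normalized weights in round $i$, and let $\Lambda$ be the final total weight. By (3), round $i$ multiplies the total weight by a factor whose conditional mean is at most
$$\exp\Big\{-\sum_f\pi_i(f)\mathbb E_iU_{i,f}+\Sigma_i/2\Big\}.$$
The same supermartingale argument gives, except with probability $e^{-\ell}$,
$$\log\Lambda\le-\sum_i\sum_f\pi_i(f)\mathbb E_iU_{i,f}+\tfrac12\sum_i\Sigma_i+\ell.$$
On the other hand, $\Lambda$ is at least the final weight of any $f$, and $\log|\mathcal F_s|\le\ell$. By (20), for each $f$, except with probability $e^{-\ell}$,
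$$\log\Lambda\ge-\sum_i\mathbb E_iU_{i,f}-\tfrac12\sum_i\Sigma_i-2\ell.$$

The true function $\eta_s$ is a convex combination of $\mathcal F_s$. Average the last inequality with its coefficients, and compare the two bounds on $\log\Lambda$. This yields
$$\frac\gamma T\sum_i\mathbb E_i[\xi_{s,i}\Delta_{s,i}]\le\sum_i\Sigma_i+3\ell\lesssim\ell(1+\bar D).$$
Adding the same inequality for $t$ gives $\bar D\le C\varepsilon(1+\bar D)$. If the constant in the condition on $n$ is large enough, we conclude that $\bar D\lesssim\varepsilon\le1$.

**The test.** Apply (20) to $U_i=\pm\gamma Y_i(X^{(i)})$. Since $\phi$ is odd, part 1 of Lemma 4.4 gives
$$\Big|Z_{st}-\gamma\sum_i\mathbb E_iY_i\Big|\lesssim\ell.$$
Also $\gamma\sum_iD_i=\ell\bar D/\varepsilon\lesssim\ell$. By parts 2 and 3 of that lemma, there is $\tau=\tau(L)$ such that $|Z_{st}|\le\tau\ell$ if $\theta_{st}=0$, while every $T$-visible edge satisfies
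$$|Z_{st}|\ge\big(\kappa|\theta_{st}|/\varepsilon-\tau\big)\ell.$$
The right side exceeds $\tau\ell$ if $n\theta_{st}^2>(2\tau/\kappa)^2H\ell$.

We used at most $8p$ exceptional events for each pair. Their total probability is at most $4p^3e^{-\ell}=\delta$. ∎

### A.3 Proof of Lemma 4.6

By (2),
$$\mathbb E[e^{\omega_s};\,X_s<R]=P(X_s>0)\le1,$$
$$\mathbb E[e^{-\omega_s};\,X_s>0]\le2\,\mathbb E[X_se^{-\eta_s}]=2P(X_s<R)\le2.$$
The events $\{\omega_s>3,\ X_s<R\}$ and $\{\omega_s<-3,\ X_s>0\}$ thus have total probability at most $3e^{-3}<1/4$. Outside them, one of the three alternatives holds. ∎

### A.4 Proof of Proposition 4.7

We use a tree-graph bound of the kind employed in cluster expansions (Penrose, 1967; Procacci and Yuhjtman, 2017). For a pair of nodes $e=\{u,v\}$ write $j_e=\theta_{uv}^+x_ux_v\ge0$. Expand
$$\prod_e\exp(j_e)=\sum_F\prod_{e\in F}\{\exp(j_e)-1\},$$
where $F$ runs over all sets of pairs. Insert this in the numerator of $\mathbb EX_s^2$. Group the terms by the vertex set $U$ of the component of $s$ in $(V,F)$.

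All terms are non-negative. We may therefore discard the negative interactions that meet $U$, and raise the intercepts in $U$ to $h$. The sum over the variables and pairs outside $U$ is then the part of the normalizing constant with $x_U=0$. Hence
$$\mathbb EX_s^2\le\sum_{U\ni s}\sum_{x_U}x_s^2\prod_{u\in U}\frac{e^{hx_u}}{x_u!}\sum_{F\text{ connected on }U}\ \prod_{e\in F}\{\exp(j_e)-1\}.$$

Each connected $F$ contains a spanning tree $\mathcal T$. Sum over all $F\supseteq\mathcal T$ and use $1-\exp(-j)\le j$. The innermost sum is then at most
$$\exp\Big(\sum_{e\subseteq U}j_e\Big)\sum_{\mathcal T}\prod_{e\in\mathcal T}j_e.$$
Moreover $\sum_{e\subseteq U}j_e\le\frac a2\sum_{u\in U}x_u^2$. With $\psi$ as in Lemma B.1, we obtain $\mathbb EX_s^2\le\Gamma_p(s)$, where
$$\Gamma_k(u)=\sum_{\mathcal T}\sum_xx_u^2\prod_{v\in\mathcal T}\psi(x_v)\prod_{e\in\mathcal T}j_e.$$
Here $\mathcal T$ runs over trees on subsets of $V$, rooted at $u$ and of depth at most $k$, and $x$ runs over the counts at their vertices.

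Lemma B.1 gives $\Gamma_0\le\mu$. Suppose that $\Gamma_k\le\mu$ at every node. Decompose a tree at its root, drop the requirement that the subtrees be disjoint, and use $x_v\le x_v^2$. Then
$$\Gamma_{k+1}(u)\le\sum_{x=0}^Rx^2\psi(x)\prod_{v\ne u}\{1+\theta_{uv}^+\,x\,\Gamma_k(v)\}\le\sum_{x=0}^Rx^2\psi(x)e^{a\mu x}\le\mu,$$
again by Lemma B.1. Induction completes the proof. ∎

## Appendix B. Two bounds on sums of Poisson weights

**Lemma B.1.** Let $R\ge R_0$, $0\le a\le a_-$ and $\psi(x)=e^{hx+ax^2/2}/x!$. Then
$$\sum_{x=0}^Rx^2\psi(x)e^{a\mu x}\le\mu.$$

*Proof.* By (4), $a\le2\log R/R$. Hence $a\mu\le1$ and $a\sqrt R/2\le1$ for $R\ge R_0$. By the definition of $\mu$, the terms with $x\le\sqrt R$ sum to at most $\mu-1$.

For $\sqrt R\le x\le R$, use $\log x!\ge x\log x-x$. The $x$th term is then at most $x^2R^{-3}e^{-x\Phi(x)}$, where
$$\Phi(x)=\log x-1-h-\frac{ax}2-a\mu-\frac{3\log R}x.$$
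This function is concave, and
$$\Phi(\sqrt R)\ge\tfrac12\log R-3-h-\frac{3\log R}{\sqrt R}\ge0.$$
From $a\le a_-$ and $\log R!\le R\log R-R+2\log R$ we also get
$$\Phi(R)\ge(K/2-2\mu-5)\frac{\log R}R\ge0.$$
Thus $\Phi\ge0$ on $[\sqrt R,R]$, and the remaining terms sum to at most one. ∎

**Lemma B.2.** Let $a_+\le a\le\bar a$, and let $\chi,\zeta,\nu$ be as in (9) and (10). Then (10) holds for $R\ge R_0$, where $R_0$ and the constants depend only on $h$ and $\bar a$.

*Proof.* By (4), $\nu\asymp e^{-\zeta R}/R$, so $\nu\lesssim1/R$. Since $R!/(R-y)!\le R^y$, the $y$th term in (10) is at most
$$\big(C\nu\,e^{ay/2+\zeta y/8}\big)^y.$$
For $y=1$ this is $O(\nu)$. For $2\le y\le R/2$,
$$e^{ay/2+\zeta y/8}\le e^{a_*R/4+5\zeta R/16}\lesssim\nu^{-1/2}.$$
These terms therefore sum to at most $\sum_{y\ge2}(C\sqrt\nu)^y\lesssim\nu$.

For $y>R/2$ put $x=R-y$. The definition of $a_*$ gives
$$\log\chi(y)=\big\{hx+\tfrac12a_*x^2-\log x!\big\}-\tfrac12\zeta(R^2-x^2).$$
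For $2\le x\le R/2$ we have $\frac12a_*x^2\le x^2\log R/R\le\frac x2\log(2x)$. The expression in braces is thus bounded above by a constant, as it also is for $x=0,1$. Hence $\chi(y)\lesssim e^{-3\zeta R^2/8}$.

Up to a constant, the terms with $y>R/2$ sum to at most
$$R^3e^{aR-\zeta R^2/4}=\nu R^2e^{2aR-\zeta R^2/4}\le\nu R^6e^{2\zeta R-\zeta R^2/4}\le\nu R^6e^{-\zeta R^2/8}\le\nu.$$
Here we used (4), $R\ge16$ and $\zeta R^2\ge48\log R$. ∎

## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63.

Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. (2017). Total positivity in Markov structures. *Annals of Statistics* 45.

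Gaitonde, J. and Mossel, E. (2024). A unified approach to learning Ising models: beyond independence and bounded width. *STOC*. arXiv:2311.09197.

Hamilton, L., Koehler, F. and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*.

Hyvärinen, A. (2007). Some extensions of score matching. *Computational Statistics and Data Analysis* 51.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Nguyen, T. K. H. and Chiogna, M. (2018). Structure learning of undirected graphical models for count data. arXiv:1810.10854.

Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*. Benjamin.

Procacci, A. and Yuhjtman, S. A. (2017). Convergence of Mayer and virial expansions and the Penrose tree-graph identity. *Letters in Mathematical Physics* 107.

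Santhanam, N. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory* 58.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.

Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*.

Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. *NeurIPS*. arXiv:1902.00600.

Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*. arXiv:1810.11905.

Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2013). On Poisson graphical models. *NeurIPS*.

Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2015). Graphical models via univariate exponential family distributions. *Journal of Machine Learning Research* 16.
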